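\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,bbm,natbib,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Hinf}{\mathbf{H}^\infty}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ul}{\underline{u}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Certified Robust Training\\ with Interval Bound Propagation}
\author{Claude}
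\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Bound Propagation (IBP) is a standard way to train neural networks whose robustness can be certified. A theorem of Wang, Shi, Gu and Hsieh states that IBP training of a wide two-layer ReLU network reaches zero certified training error when the perturbation radius is small. We give a short proof: the weights approach one explicit reference point until every example is certified. The proof uses only convexity and second moments, allows a larger radius, and needs a smaller width than the original argument. The width printed in the original theorem differs by one factor from the width derived in its proof. We show that the printed form is false when the least eigenvalue of the Gram matrix is very small. We prove the derived form for small eigenvalues and the printed form for all others.
\end{abstract}

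\section{Introduction}

Small changes to an input can change the prediction of a neural network. Certified robust training counters this by minimizing a provable upper bound on the loss over all allowed perturbations. Interval Bound Propagation (IBP) \citep{mirman,gowal} obtains such a bound by passing an interval for each neuron through the network.

\citet{wang} gave the first convergence analysis of IBP training, for gradient flow on a two-layer ReLU network with logistic loss. Their proof follows the Gram matrix of the certified margins through training. It bounds the probability that a perturbed activation changes, the resulting drift of the matrix, and its least eigenvalue at initialization. It then integrates a differential inequality for the loss, bounds the initial loss, and compares the time needed to converge with the time for which every neuron stays near its initial value.

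In this paper, we replace these steps by one monotone quantity. The certified margin is positively homogeneous in the weights, just as the ordinary margin is. The perceptron-type argument of \citet{jt} therefore applies to it, and it is enough to find one point that has a large inner product with all nearby gradients. We write such a point down. Our contributions are as follows:
\begin{itemize}
\item We prove convergence from three short lemmas, two of which are deterministic. We need no eigenvalue bound at finite width, no bound on the motion of individual neurons, and no bound on the initial loss. All probability estimates concern the initialization and follow from the inequalities of Markov and Chebyshev.
\item The result has weaker conditions on the radius and the width than those derived by \citet{wang}, and its constants are absolute.
\item Separately, we show by an example that the width printed in their theorem must be corrected. The convergence proof does not use this example.
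\end{itemize}

\paragraph{Notation}
Vectors and matrices are in boldface, $[n]=\{1,\dots,n\}$, and $\ind(\cdot)$ is an indicator. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\ip{\cdot}{\cdot}$ for the matching inner product. The rows of $\W$ and $\Z$ are $\w_r$ and $\z_r$.

\section{Related Work}

\subsection{Certified Robust Training}
IBP training is due to \citet{mirman} and \citet{gowal}, and \citet{mao} studied how it affects the tightness of the bounds. The closest work to ours is \citet{wang}, which adapts the Gram matrix method of \citet{du} and a loss estimate of \citet{zou}. We know of no other proof of its main theorem.

\subsection{Convergence of Standard Training}
Our main tools come from the analysis of standard training. Lemma~\ref{lem:descent} is a continuous-time form of the squared-distance inequality of \citet{jt}, which descends from the perceptron proof of \citet{novikoff}. Sampling a separating direction from the infinite-width model follows \citet{nitanda} and \citet{jt}. Lemma~\ref{lem:linear} adapts the linearization over a Frobenius ball in \citet{jlt} and \citet{notes}; see also \citet{allenzhu} and \citet{chen}. These works treat unperturbed networks, and we prove the versions that we need.

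We add two things. We treat the IBP term as one more small displacement of a neuron, so that it needs no anti-concentration estimate of its own. We also cancel the initial output by a projection in the choice of reference point, whereas \citet{munteanu}, for example, cancel it by changing the initialization.

In our counterexample the network gets stuck at a nearly affine predictor. \citet{hs} proved a failure of this kind for the square loss with biases initialized at zero.

\subsection{Convergence of Adversarial Training}
\citet{gao}, \citet{zhang} and \citet{lt} analyzed adversarial training by comparison with a reference network near the initialization. Their losses are evaluated at actual perturbed inputs. An IBP bound need not be attained at any input, so their theorems do not cover it.

\section{Preliminaries}

\subsection{Neural Networks}
We use the setting of \citet{wang}. The data are $(\x_i,y_i)\in\mathbb{R}^d\times\{\pm1\}$ for $i\in[n]$, and the network is
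\[
f(\W,\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\w_r^\top\x),\qquad \sigma(p)=\max\{p,0\}.
\]
The signs $a_r$ are uniform on $\{\pm1\}$ and the rows $\w_r^0$ of the initial matrix $\W^0$ are standard Gaussian, all independently. Only $\W$ is trained. The loss is $l(u)=\log(1+e^{-u})$.

\subsection{Certified Robust Training}
Let $\eps\ge0$ be the $\ell_\infty$ perturbation radius.
\begin{assumption}\label{asp}
For all $i\in[n]$ we have $\x_i\in[\eps,1]^d$.
\end{assumption}
The IBP lower bound on the margin of example $i$, and the IBP loss, are\footnote{Eq.~(3) of \citet{wang} omits the minus sign on the terms with $y_ia_r=-1$. Their gradient and Gram matrix include it and agree with ours.}
\[
\ul_i(\W)=\frac1{\sqrt m}\sum_{r=1}^m y_ia_r\,\sigma(p_{ri}),\quad
p_{ri}=\w_r^\top\x_i-y_ia_r\,\eps\|\w_r\|_1,\qquad
\Lb(\W)=\sum_{i=1}^n l(\ul_i(\W)).
\]
Example $i$ is certified if $\ul_i>0$. Thus $\Lb<\log2$ implies zero certified training error.

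\subsection{Gradient Flow}
Let $\partial\ul_i(\W)$ be the set of matrices $\G$ whose $r$-th row is
\begin{equation}\label{eq:grad}
\frac{A_r}{\sqrt m}\,(y_ia_r\x_i-\eps\bm\tau_r),
\end{equation}
where $A_r\in[0,1]$ is a subgradient of $\sigma$ at $p_{ri}$ and $\bm\tau_r\in[-1,1]^d$ is a subgradient of $\|\cdot\|_1$ at $\w_r$. Since $A_rp_{ri}=\sigma(p_{ri})$ and $\bm\tau_r^\top\w_r=\|\w_r\|_1$, we have Euler's identity
\begin{equation}\label{eq:euler}
\ip{\G}{\W}=\ul_i(\W)\qquad\text{for all }\G\in\partial\ul_i(\W).
\end{equation}
A gradient flow is a locally absolutely continuous curve with $\W(0)=\W^0$ such that, for almost all $t\ge0$,
\[
\dot\W(t)=-\sum_{i=1}^n l'\big(\ul_i(\W(t))\big)\,\G_i(t)\qquad\text{for some }\G_i(t)\in\partial\ul_i(\W(t)).
\]
This includes the convention $A_r=\ind(p_{ri}>0)$, $\bm\tau_r=\operatorname{sign}(\w_r)$ of \citet{wang}, and every limit of gradient descent as the step size tends to zero. Flows exist for all time, because the set of allowed velocities is bounded and convex and has a closed graph \citep{aubin}. Our theorem holds for every flow.

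\subsection{Gram Matrix}
Let $\G_i^0$ be the gradient of $\ul_i$ at $\W^0$. As in \citet{wang}, define
\[
\Hinf_{ij}=\E\ip{\G_i^0}{\G_j^0},\qquad \lambda_0=\lambda_{\min}(\Hinf).
\]
This matrix does not depend on $m$. Assumption~\ref{asp} gives $\eps\sqrt d\le\|\x_i\|\le\sqrt d$. Hence the row \eqref{eq:grad} has norm at most $2\|\x_i\|/\sqrt m$, and
\begin{equation}\label{eq:norm}
\lambda_0\le\Hinf_{ii}\le4\|\x_i\|^2\le4d.
\end{equation}

\section{Convergence Analysis for IBP Training}

\begin{theorem}[Convergence of IBP Training]\label{thm}
Let Assumption~\ref{asp} hold, let $\lambda_0>0$ and $0<\delta<1$, and put $R=\lambda_0/(10^6nd)$. Suppose that
\[
\eps\le\frac{R^2}{\sqrt d}=\frac{10^{-12}\lambda_0^2}{d^{2.5}n^2},\qquad
m\ge\max\Big\{\frac{10n^2}{\delta R^3},\ \frac{\log^2(4n)}{dR^4}\Big\}
=\max\Big\{\frac{10^{19}d^3n^5}{\delta\lambda_0^3},\ \frac{10^{24}d^3n^4\log^2(4n)}{\lambda_0^4}\Big\}.
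\]
Then, with probability at least $1-\delta$, every gradient flow has $\Lb(\W(t))\le1/2$, and hence zero certified training error, for all $t\ge R^3m/2$.
\end{theorem}

In the form used by \citet{wang}, this reads as follows.

\begin{corollary}\label{cor}
Let Assumption~\ref{asp} hold, and let $\lambda_0>0$ and $0<\delta<1$. There are absolute constants $c,C>0$ such that the conclusion of Theorem~\ref{thm} holds whenever
\[
\eps\le\frac{c\,\delta^2\lambda_0^2}{d^{2.5}n^3},\qquad
m\ge C\Big(\frac{\kappa\,d^{1.5}n^4}{\delta^2\lambda_0^2-\eps d^{2.5}n^4}\Big)^2,\qquad
\kappa\ge\max\Big\{\delta\lambda_0,\ \frac{\delta^2\log(4n)}{2n}\Big\}.
\]
\end{corollary}

Theorem~1 of \citet{wang} is printed with $\kappa=\delta\lambda_0$. Solving the last inequality of their Section~4.2 for $m$ gives $\kappa=1$ instead, and so does the width $d^3n^8/(\delta^4\lambda_0^4)$ that they report for $\eps=0$. If $\lambda_0\ge\delta\log(4n)/(2n)$, the corollary gives their theorem exactly as printed. For all smaller $\lambda_0$, and indeed whenever $\delta\lambda_0\le1$, it gives their theorem with $\kappa=1$. The printed form cannot be proved for all $\lambda_0$, because it is false (Section~\ref{sec:lower}).

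Their other hypotheses are not needed. These are a second upper bound on $\eps$, a lower bound $\xi$ on $\|\x_i\|$, and a non-parallelism assumption. The last serves only to ensure $\lambda_0>0$, which their conditions already require: if $\lambda_0=0$, the radius condition forces $\eps=0$ and the width condition is undefined.

For the rest of this section we assume the hypotheses of Theorem~\ref{thm} and set
\[
D=\sqrt{R^3m},\qquad K=R^2\sqrt{md}\ \ge\log(4n),\qquad \ball=\{\W:\|\W-\W^0\|\le D\}.
\]

\subsection{Descent toward a Reference Point}

The first lemma is the only statement about training that we need.

\begin{lemma}\label{lem:descent}
Suppose that $\|\W^*-\W^0\|<D/2$, and that $\ip{\G}{\W^*}\ge\log(4n)$ for all $i\in[n]$, $\W\in\ball$ and $\G\in\partial\ul_i(\W)$. Then every gradient flow has $\Lb(\W(t))\le1/2$ for all $t\ge D^2/2$.
\end{lemma}

The proof is in Appendix~\ref{ap:descent}. By \eqref{eq:euler} and the convexity of $l$, the distance to $\W^*$ decreases while $\Lb>1/2$. This keeps the flow in $\ball$ and also bounds the time.

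\subsection{Linearization around the Initialization}

We build $\W^*$ from two objects. The first is the direction
\[
\V=\sum_{j=1}^n\alpha_j\G_j^0,\qquad\text{where }\bm\alpha=(\Hinf)^{-1}(1,\dots,1)^\top,\quad\text{so that }\|\bm\alpha\|_1\le n/\lambda_0 .
\]
It is chosen so that $\E\ip{\G_i^0}{\V}=1$ for every $i$. For the second, let $\J_i$ be the gradient of the \emph{unperturbed} margin at $\W^0$, whose $r$-th row is $y_ia_r\ind(\x_i^\top\w_r^0>0)\,\x_i/\sqrt m$. Let $P$ be the orthogonal projection onto the span of $\J_1,\dots,\J_n$.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$, the following hold for all $i\in[n]$:
\begin{enumerate}
\item[(a)] $\|\W^0\|^2\le2md$;
\item[(b)] at most $2Rm$ neurons satisfy $|\x_i^\top\w_r^0|\le R\|\x_i\|$;
\item[(c)] $1/2\le\ip{\G_i^0}{\V}\le3/2$;
\item[(d)] $\|P\W^0\|\le D/3$.
\end{enumerate}
\end{lemma}

Each part is a second moment calculation (Appendix~\ref{ap:init}). The first two parts imply that every IBP gradient in $\ball$ acts almost like $\J_i$.

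\begin{lemma}\label{lem:linear}
If (a) and (b) hold, then $|\ip{\G-\J_i}{\Z}|\le13K$ for all $i\in[n]$, $\W,\Z\in\ball$ and $\G\in\partial\ul_i(\W)$.
\end{lemma}

The reason is that a neuron changes its activation only if it starts near the threshold or is displaced far, and few neurons do either. The proof is in Appendix~\ref{ap:linear}.

\subsection{Proving the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm}]
On the event of Lemma~\ref{lem:init}, we check the hypotheses of Lemma~\ref{lem:descent} for
\[
\W^*=\W^0-P\W^0+80K\V .
\]
By (c), $\|\V\|^2=\sum_j\alpha_j\ip{\G_j^0}{\V}\le3n/(2\lambda_0)$. Therefore $\|80K\V\|^2\le9600\,D^2\,Rnd/\lambda_0\le(D/10)^2$. With (d), this gives $\|\W^*-\W^0\|\le D/3+D/10<D/2$.

Apply Lemma~\ref{lem:linear} to $\G_i^0$, once with $\Z=\W^0+80K\V$ and once with $\Z=\W^0$, and subtract. Since $\W^0-P\W^0$ is orthogonal to $\J_i$, we obtain
\[
\ip{\J_i}{\W^*}=\ip{\J_i}{80K\V}\ge\ip{\G_i^0}{80K\V}-26K\ge14K .
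\]
Lemma~\ref{lem:linear} with $\Z=\W^*$ now gives $\ip{\G}{\W^*}\ge K\ge\log(4n)$ for all $\W\in\ball$ and $\G\in\partial\ul_i(\W)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $c=10^{-12}$ and $C=4\cdot10^{24}$. The radius condition of Theorem~\ref{thm} is immediate. Also $|\delta^2\lambda_0^2-\eps d^{2.5}n^4|\le n\delta^2\lambda_0^2$, so $m\ge C\kappa^2d^3n^6/(\delta^4\lambda_0^4)$. The two width conditions follow from $\kappa^2\ge\delta^3\lambda_0/(2n)$ and $\kappa^2\ge\delta^4\log^2(4n)/(4n^2)$ respectively.
\end{proof}

The theorem of \citet{wang} states no rate. We do not claim the linear rate announced in their abstract, and it cannot hold for all time. Indeed, $|l'|\le l$ and Appendix~\ref{ap:descent} give $|d\Lb/dt|=\|\dot\W\|^2\le4d\,\Lb^2$, so $1/\Lb$ grows at most linearly.

\section{Necessity of the Corrected Width}\label{sec:lower}

For fixed $n,d,\delta$ and $\eps=0$, the printed width has order $\lambda_0^{-2}$. The derived width, like ours, has order $\lambda_0^{-4}$. The exponent $4$ cannot be lowered.

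\begin{proposition}\label{prop}
Fix $b\in(2,4)$ and let $\eps=0$. For every sufficiently small $\theta>0$, there are six labeled, pairwise non-parallel inputs in $[0,1]^2$, of norm at least $1$ and with $\lambda_0=\Theta(\theta)$, such that the following holds for $m=\lceil\theta^{-b}\rceil$. With probability at least $10^{-5}$, gradient descent with every step size $h\le10^{-6}$ satisfies
\[
y_1f(\W(t),\x_1)\le-1/100\qquad\text{for all }t\ge\theta^{-2},
\]
where one step takes time $h$. The same then holds for every flow obtained as a limit with $h\to0$.
\end{proposition}

With $\delta=10^{-6}$, $\xi=1$ and $\theta\to0$, these examples meet all the printed hypotheses of \citet{wang}, whatever the hidden constants, and the conclusion fails. The proof is in Appendix~\ref{ap:prop}. Early in training, every kink of the network is pushed out from between the data points. The network then stays almost affine on data that no affine function separates.

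\section{Conclusion}

We proved that IBP training converges by following the distance from the weights to one reference point. Homogeneity carries the perceptron argument over to the certified margin, and the radius enters only as a small error in a deterministic estimate. The exponent of $\lambda_0$ in the resulting width is optimal. We do not know whether the powers of $n$ and $d$, or the bound on the radius, are optimal.

\appendix
\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{ap:descent}
\begin{proof}
Let $T$ be the first time at which $\Lb\le1/2$ or $\|\W(t)-\W^0\|=D$. For almost all $t<T$, identity \eqref{eq:euler}, the convexity of $l$, and $l(u)\le e^{-u}$ give
\[
\frac12\frac{d}{dt}\|\W-\W^*\|^2
=\sum_i l'(\ul_i)\big(\ip{\G_i}{\W^*}-\ul_i\big)
\le\sum_i l\big(\ip{\G_i}{\W^*}\big)-\Lb
\le\frac14-\frac12 .
\]
Hence $T\le2\|\W^0-\W^*\|^2<D^2/2$ and $\|\W(T)-\W^0\|\le2\|\W^0-\W^*\|<D$. It follows that $\Lb(\W(T))\le1/2$.

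It remains to check that the loss never increases. If $\mathbf q$ is a subgradient of a convex function $\psi$ at $\z(t)$, then $s\mapsto\psi(\z(s))-\mathbf q^\top\z(s)$ is minimal at $s=t$. So $\frac{d}{dt}\psi(\z(t))=\mathbf q^\top\dot\z(t)$ wherever both derivatives exist. Applying this to $\|\cdot\|_1$ and $\sigma$ gives $d\ul_i/dt=\ip{\G_i}{\dot\W}$ almost everywhere, and thus $d\Lb/dt=-\|\dot\W\|^2\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}\label{ap:init}
\begin{proof}
Each quantity in (a)--(c) is a sum of $m$ independent terms, one per neuron, and we use Chebyshev's inequality.

(a) The mean is $md$ and the variance is $2md$. The failure probability is at most $2/(md)$.

(b) The variable $\x_i^\top\w_r^0/\|\x_i\|$ is standard normal, so the count has mean and variance at most $Rm$. The failure probability is at most $1/(Rm)$ for each $i$.

(c) The mean is $1$. Each row of $\G_i^0$ has squared norm at most $4d/m$, so the variance is at most
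\[
\frac{4d}{m}\,\E\|\V\|^2=\frac{4d}{m}\sum_j\alpha_j\le\frac{4dn}{m\lambda_0}\le\frac1{4Rm}.
\]
The failure probability is at most $1/(Rm)$ for each $i$.

(d) Write the projection of $\w_r^0$ onto the span of the inputs as $\rho_r\bm\omega_r$, with $\rho_r\ge0$ and $\|\bm\omega_r\|=1$. The length $\rho_r$ is independent of the direction $\bm\omega_r$, and $\E\rho_r^2\le n$. Condition on all the directions. This fixes the $n$ matrices with rows $\ind(\x_i^\top\bm\omega_r>0)\,\x_i$, and we choose an orthonormal basis of their span. Multiplying row $r$ by $a_r$ for every $r$ turns it into an orthonormal basis of the range of $P$. For a basis element with rows $\e_r$, the corresponding coefficient of $\W^0$ is $\sum_ra_r\rho_r\,\e_r^\top\bm\omega_r$. The signs are independent, so its second moment is at most $n\sum_r\|\e_r\|^2=n$. Thus $\E\|P\W^0\|^2\le n^2$, and by Markov's inequality the failure probability is at most $9n^2/(R^3m)$.

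By \eqref{eq:norm}, $R\le4\cdot10^{-6}$. The failure probabilities therefore sum to at most $10n^2/(R^3m)\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{ap:linear}
\begin{proof}
By (a), every matrix in $\ball$ has norm at most $\sqrt{2md}+D\le2\sqrt{md}$. Since $\eps\sqrt d\le R^2$, the vectors $(\eps\|\w_r\|_1)_r$ and $(\eps\|\z_r\|_1)_r$ have Euclidean norm at most $2K$. Define the displacement
\[
\Delta_r=\|\w_r-\w_r^0\|+\frac{\eps\|\w_r\|_1}{\|\x_i\|}+\|\z_r-\w_r^0\| .
\]
By \eqref{eq:norm}, $\|\x_i\|\ge\sqrt{\lambda_0}/2\ge2\sqrt{Rd}=2K/D$. Each of the three terms, as a vector indexed by $r$, thus has norm at most $D$. Hence $\sum_r\Delta_r^2\le9D^2$.

Write $\G$ as in \eqref{eq:grad}, and let $F=\{r:A_r\ne\ind(\x_i^\top\w_r^0>0)\}$. For $r\in F$, zero lies in the closed interval between $\x_i^\top\w_r^0$ and $p_{ri}$. Therefore
\[
|\x_i^\top\w_r^0|\le|p_{ri}-\x_i^\top\w_r^0|\le\|\x_i\|\,\|\w_r-\w_r^0\|+\eps\|\w_r\|_1 ,
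\]
so both $|\x_i^\top\w_r^0|$ and $|\x_i^\top\z_r|$ are at most $\|\x_i\|\Delta_r$. By (b), at most $2Rm$ indices in $F$ have $\Delta_r\le R$. The others have $\Delta_r\le\Delta_r^2/R$. Thus $\sum_{r\in F}\Delta_r\le2R^2m+9D^2/R=11R^2m$. Using $\|\x_i\|\le\sqrt d$ and the Cauchy--Schwarz inequality, we conclude that
\[
|\ip{\G-\J_i}{\Z}|\le\frac1{\sqrt m}\sum_{r\in F}|\x_i^\top\z_r|+\frac1{\sqrt m}\sum_{r=1}^m\eps\|\z_r\|_1\le11K+2K.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{ap:prop}

Throughout, $\theta$ is small enough in terms of $b$, all estimates are uniform in $h\le10^{-6}$, and $\eta=10^{-5}$. Gradient descent uses $\sigma'(0)=0$, as in \citet{wang}. A \emph{rate} is a change per unit time.

\subsection{The Data}
Let $\e=(1,1)/\sqrt2$ and $\e'=(1,-1)/\sqrt2$. Index the examples by $I=\{-3,-2,-1,1,2,3\}$. Put $\x_j=\e+\theta j\e'$, with labels $-,-,+,-,+,+$ in this order, so that $y_{-j}=-y_j$ and $y_1=-1$. A \emph{head} is an initial segment of $I$ and a \emph{tail} is a final segment. A segment is \emph{proper} if it is neither empty nor $I$. The labels sum to at least $1$ on each proper tail and to at most $-1$ on each proper head.

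For Gaussian $\w$, the set $S=\{j:\w^\top\x_j>0\}$ equals each of the six nonempty tails with probability $\Omega(\theta)$. A vector in $\mathbb{R}^I$ is determined by its six tail sums, so
\[
\mathbf c^\top\Hinf\mathbf c=\E\Big\|\sum_{j\in S}c_jy_j\x_j\Big\|^2\ge\E\Big(\sum_{j\in S}c_jy_j\Big)^2=\Omega(\theta)\|\mathbf c\|^2 .
\]
Taking $c_2=1$, $c_3=-1$ and the other entries zero makes the left side $O(\theta)$. Hence $\lambda_0=\Theta(\theta)$.

\subsection{The Updates and the Initialization}
Write $p_r(z)=\sqrt m\,\w_r^\top(\e+\theta z\e')=\beta_r+\gamma_rz$ and $S_r=\{j\in I:p_r(j)>0\}$. Define
\[
f_j=f(\W,\x_j)=\frac1m\sum_ra_r\sigma(p_r(j)),\qquad
g_j=\frac{y_j}{1+e^{y_jf_j}},\qquad
v_S(z)=\sum_{j\in S}g_j(1+\theta^2jz).
\]
One step adds $ha_rv_{S_r}(z)$ to $p_r(z)$. Let $Q(z)=B+\Gamma z$ start at zero and gain $hv_I(z)$ at each step. A neuron that is always active on all examples has then changed by $a_rQ$.

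Put $M=\theta\sqrt m\log m$. Since $2<b<4$, we have $M\to\infty$, $M=o(\theta^{-2})$ and $M^2/\sqrt m\to0$ as $\theta\to0$. The initial values $\beta_r^0$ and $\gamma_r^0$ are centered Gaussians of variance $m$ and $\theta^2m$. Let $N=\{r:|\beta_r^0|\le10M\}$ and $N^+=\{r:\beta_r^0>10M\}$, and set
\[
q=\frac{|N^+|}m,\qquad \mu_0=\frac1m\sum_{r\in N^+}a_r\beta_r^0,\qquad \nu_0=\frac1m\sum_{r\in N^+}a_r\gamma_r^0 .
\]
By the Gaussian tail bound and Chebyshev's inequality, with probability $1-o(1)$,
\[
\max_r|\gamma_r^0|\le M,\qquad|N|\le10M\sqrt m,\qquad \tfrac13\le q\le\tfrac23,\qquad|\nu_0|\le\eta/6 .
\]
By the central limit theorem, $\mu_0$ tends in law to a centered Gaussian of variance $1/2$. So $\Pr(|\mu_0|\le\eta)$ has a limit greater than $1.1\eta$. All five bounds therefore hold with probability at least $\eta$, and we assume them from now on.

\subsection{The Network Stays Almost Affine}
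Let $\mu=\mu_0+qB$ and $\nu=q\Gamma$. We prove by induction that, at every step,
\begin{equation}\label{eq:ind}
|f_j-\mu-j\nu|\le\eta\quad(j\in I),\qquad |\beta_r|\le11M,\quad|\gamma_r|\le2M\quad(r\in N).
\end{equation}
Assume \eqref{eq:ind} at all steps before the current one. The estimates below apply to the updates made at those steps, so they control $\mu$, $\nu$ and $p_r$ up to and including the current step.

\paragraph{The affine part.}
The sum $g_j+g_{-j}$ has the sign of $-(f_j+f_{-j})$. Hence $\mu$ moves toward zero whenever $|\mu|>\eta$. It moves by at most $6h\le\eta$ per step, so $|\mu|\le2\eta$ and $|f_j-j\nu|\le3\eta$. Since $g_j$ is $\frac14$-Lipschitz in $f_j$,
\[
\Big|\sum_jg_j\Big|\le5\eta,\qquad
\Big|\sum_jjg_j-\Phi(\nu)\Big|\le9\eta,\qquad\text{where }
\Phi(\nu)=-\frac2{1+e^{-\nu}}+\frac4{1+e^{2\nu}}+\frac6{1+e^{3\nu}} .
\]
The function $\Phi$ is decreasing, with $\Phi(0.1)>3.2$ and $\Phi(1)<-0.6$. The rate of $\nu$ is $q\theta^2\sum_jjg_j$. It is at most $12\theta^2$ in absolute value, at least $\theta^2$ when $\nu\le0.1$, and negative when $\nu\ge1$. Thus $0\le\nu\le2$.

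Let $t_1$ and $t_2$ be the first times at which $\nu\ge0.01$ and $\nu\ge0.02$. Then $t_2\le\theta^{-2}$ and $t_2-t_1=\Omega(\theta^{-2})$, and $\nu$ never falls back below either level. Consequently
\[
|B|\le9\eta,\qquad0\le\Gamma\le6,\qquad Q(3)\ge0.04\ \text{ from time }t_1\text{ on}.
\]
Put $I'=I\setminus\{-3\}$. For $|z|\le3$ we have two sign conditions.
\begin{enumerate}
\item[(i)] Before $t_2$, we have $|f_j|\le0.07$ and so $|g_j-y_j/2|\le0.02$. Hence $v_S(z)\ge1/3$ for proper tails $S$, and $v_S(z)\le-1/3$ for proper heads $S$.
\item[(ii)] At all times, $|f_j|\le7$ and so $g_{-3}\le-9\cdot10^{-4}$. Since $|\sum_jg_j|\le5\eta$, we get $v_{I'}(z)>0>v_{\{-3\}}(z)$.
\end{enumerate}

\paragraph{Neurons in $N$.}
While $|\beta_r|>6M$, the set $S_r$ is $I$ or empty, so $\beta_r$ moves with $a_rB$ or not at all. Each such period starts with $|\beta_r|\le10M$, and $|B|\le9\eta$. Hence $|\beta_r|\le11M$. Up to time $t_2$ we also have $|\gamma_r|\le M+12\theta^2t_2\le M+12$.

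It remains to bound $\gamma_r$ after $t_2$. Replacing $z$ by $-z$ and all $a_r$ by $-a_r$ preserves the update rule and our hypotheses, so we may take $a_r=1$.

Suppose first that $p_r(3)\le0$ at some time up to $t_1$. Then $S_r$ is empty or a proper head. By (i), all values $p_r(j)$ fall at rate at least $1/3$ until $S_r$ is empty. This takes time $O(M)=o(\theta^{-2})$, so the neuron stops for good before $t_2$.

Suppose instead that $p_r(3)>0$ up to time $t_1$. Call a step \emph{good} if $S_r$ is a nonempty tail which, from time $t_2$ on, contains $I'$. By (i) and (ii), a good step does not decrease $p_r(3)-Q(3)$. It also increases $p_r(-3)$ if $p_r(-3)\le0$, at rate at least $1/3$ before $t_2$. No step changes $p_r(-3)$ by more than $7h$. So, as long as all earlier steps are good,
\[
p_r(3)\ge Q(3)\ge0.04\ \text{ from }t_1\text{ on},\qquad p_r(-3)\ge-7h\ \text{ from }t_2\text{ on}.
\]
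These give $p_r(-2)=\frac56p_r(-3)+\frac16p_r(3)>0$ from $t_2$ on. By induction, every step is good. After $t_2$, therefore, each update of $p_r-Q$ is a multiple of $1-3\theta^2z$, and $(\gamma_r-\Gamma)+3\theta^2(\beta_r-B)$ is constant. It follows that $|\gamma_r|\le M+18+O(\theta^2M)\le2M$.

\paragraph{Closing the induction.}
We have $|Q(j)|\le19<7M$, so the neurons in $N^+$ stay active on all examples. Those outside $N\cup N^+$ are never active. Therefore
\[
|f_j-\mu-j\nu|=\Big|j\nu_0+\frac1m\sum_{r\in N}a_r\sigma(p_r(j))\Big|\le\frac\eta2+\frac{170M^2}{\sqrt m}\le\eta .
\]
This calculation also covers the initial step, and \eqref{eq:ind} is proved. For $t\ge\theta^{-2}\ge t_2$ we get $f_1\ge\nu-3\eta\ge1/100$, while $y_1=-1$. The event and the bound do not depend on $h$, so the bound passes to limits as $h\to0$. \qed

\end{document}
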